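# A note on Three Ellipsoids: High Accuracy Minimum Volume Enclosure is as Hard as Bounded Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider computing the Minimum Volume Enclosing Ellipsoid (MVEE) of ellipsoids to high accuracy when the dimension $d$ is part of the input. For two concentric ellipsoids, one eigendecomposition suffices. We show that three concentric ellipsoids capture all of bounded semidefinite programming, with almost no loss in size. Consider a system $0\preceq X\preceq I$, $\langle F_j,X\rangle=b_j$ with normalized coefficients, and let $s$ count the entries of $X$ and the nonzero coefficients. We construct three concentric ellipsoids in dimension $d=s^{1/2+o(1)}$ and a number $\delta\ge(\epsilon/s)^{O(1)}$. If the system is feasible, a solution with residual at most $\epsilon$ can be read off any $(1+\delta)$-approximate MVEE. We also give a converse reduction. For every $\alpha\ge\omega$, where $\omega$ is the exponent of matrix multiplication, three concentric ellipsoids can be enclosed in time $d^{\alpha+o(1)}$ if and only if such systems can be solved in time $s^{\alpha/2+o(1)}$. Both bounds omit factors polylogarithmic in accuracy and conditioning. In particular, any $\alpha<4$ would give a subquadratic solver for polynomially conditioned sparse linear systems.

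## 1 Introduction

Given ellipsoids $\mathcal S=\{E_1,\dots,E_n\}$ in $\mathbb R^d$, we ask how expensive it is to compute $\mathrm{MVEE}(\mathcal S)$, the smallest ellipsoid containing all of them, to many digits. The problem arises in building bounding volume hierarchies [7], and it is one of the standard examples of convex optimization with matrix constraints [3].

For a positive definite matrix $Q$ and a point $c$, we write

$$E_{Q,c}=\{x\in\mathbb R^d:(x-c)^TQ(x-c)\le 1\},\qquad E_Q=E_{Q,0}.\tag{1}$$

The volume of $E_{Q,c}$ is $v_d\det Q^{-1/2}$, where $v_d$ is the volume of the unit ball. A $(1+\delta)$-approximate MVEE is an ellipsoid that contains $\mathcal S$ and has volume at most $(1+\delta)\operatorname{vol}\mathrm{MVEE}(\mathcal S)$.

Jambawalikar and Kumar [12] and Yıldırım [23] extended the first order methods for point sets [14, 15] to ellipsoids. The running time in [12] is $\mathcal O(\frac{d^2}{\delta}(nd^\omega+d^3))$. Its authors found the method slow for small $\delta$, and turned to a second order variant for which they give no guarantee. General semidefinite programming (SDP) solvers depend only polylogarithmically on $1/\delta$, but the best of them need about $d^{4.5}$ operations even for three ellipsoids [10, 19]. This uses the current bound $\omega\le 9/4$ [18]. Two concentric ellipsoids need only an eigendecomposition, which takes nearly matrix multiplication time [1]. It is natural to hope that a constant number of ellipsoids could be handled with a few $d\times d$ matrix operations per digit.

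In this paper we show that such a method would solve bounded semidefinite programs in general. Every bounded SDP of size $s$ reduces to enclosing three concentric ellipsoids, described by $s^{1+o(1)}$ numbers, with only a polynomial loss in accuracy (Theorem 1). The ellipsoids are nearly round, and two of them are axis parallel and depend only on the size and the accuracy. Together with a converse, this shows that the two problems have the same high accuracy complexity, above the cost of matrix multiplication (Theorem 2). These results are reductions, not unconditional lower bounds. They do not restrict algorithms for fixed $d$, or algorithms whose running time is polynomial in $1/\delta$.

The closest earlier results concern other problem classes. Itai [11] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [6] made the reduction nearly linear in size. Kyng and Zhang [16] showed that several structured families of linear systems are as hard as general ones. We know of no such result for the MVEE problem. Our proof borrows three classical ideas:

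- permutation networks [4, 21];
- the use of Behrend's spheres [2] to fit many independent products into one matrix product, as in fast matrix multiplication [5] (see also [20]);
- the encoding of many matrices by a pair of matrices [8].

The passage to three ellipsoids is in Lemmas 6 and 7.

We count operations in the real number model, and all our reductions are deterministic. Section 2 formulates the two problems and outlines the reduction. Section 3 proves it correct. Section 4 gives the converse, Section 5 draws consequences, and Section 6 lists open problems.

## 2 MVEE and Semidefinite Programs

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_\infty$ for the largest absolute value of an entry. The entrywise product is denoted by $\circ$.

### 2.1 Formulation

**Lemma 1** *If $E_{Q,c}\supseteq E_{Q'}$, then $Q\preceq Q'$. If $0\prec Q\preceq Q'$, then $E_Q\supseteq E_{Q'}$.*

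*Proof.* Let $x\in E_{Q'}$. Since $\pm x\in E_{Q,c}$, both $x-c$ and $x+c$ lie in $E_Q$, and so does their midpoint $x$. Finally, $E_Q\supseteq E_{Q'}$ is equivalent to $Q\preceq Q'$. □

So the MVEE of $E_{Q_1},\dots,E_{Q_n}$ is $E_Q$, where $Q$ solves

$$(\mathbf P)\qquad \max\ \log\det Q\quad\text{s.t.}\quad 0\prec Q\preceq Q_i,\quad i=1,\dots,n.$$

For $n=2$, choose a basis in which $Q_1$ and $Q_2$ are diagonal. The optimum is unique, hence invariant under sign changes of the coordinates. It is therefore diagonal, and equals the entrywise minimum of $Q_1$ and $Q_2$.

The second problem is bounded semidefinite feasibility. We look for a symmetric $N\times N$ matrix $X$ with

$$(\mathbf{SDP})\qquad 0\preceq X\preceq I,\qquad \langle F_j,X\rangle=b_j,\quad j=1,\dots,m.$$

The $F_j$ are nonzero symmetric matrices with entries in $[-1,1]$. The *size* $s$ is $N^2$ plus the total number of nonzero entries of the $F_j$. We assume $|b_j|\le s$, since otherwise the system is infeasible.

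An *$\epsilon$-solution* is a matrix $0\preceq X\preceq I$ that satisfies every equation up to $\epsilon$. To *solve (SDP) to accuracy $\epsilon$* is to return an $\epsilon$-solution or to report correctly that the system is infeasible. A program with a linear objective and a known bound on the norm of an optimal solution is brought to this form by scaling and by bisection on the objective value.

### 2.2 The Reduction

There are two obstacles. The first is size. The equations of (SDP) address individual entries of $X$, while an ellipsoid acts on $Q$ only as a whole matrix. Spending one dimension per equation would give $d\approx s$, and we want $d\approx\sqrt s$. The second obstacle is that only three constraints are available. Lines 1–2 of Algorithm 1 deal with the first, and lines 3–5 with the second.

**Algorithm 1** Solving (SDP) with three ellipsoids

**Require:** An instance of (SDP), $0<\epsilon\le 1/2$.

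1. Factor the constraint map into entrywise products and permutations of rows and columns (Lemma 3).
2. Replace each entrywise product by two-sided matrix equations (Lemma 4).
3. Merge all the equations into three (Lemma 5).
4. Turn them into the minimization of a quadratic over a norm ball (Lemma 6).
5. Encode this problem by $Q_1,Q_2,Q_3$ and $\delta$ (Lemma 7, Theorem 1).
6. Compute a $(1+\delta)$-approximate MVEE $E_{Q,c}$ of $E_{Q_1},E_{Q_2},E_{Q_3}$.
7. If $\operatorname{tr}(I-Q)\le 8\delta$, read $X$ off $Q$. Otherwise report "infeasible".

## 3 Reduction to Three Ellipsoids

Below, $\mathrm{poly}(x)$ means at most $x^{\mathcal O(1)}$, with an absolute constant in the exponent. Whenever such a bound enters the construction, we fix it in advance as a power of two that does not depend on the entries of the instance.

Let $\nu\ge2$ be the least power of two with $\nu^2\ge s$, and number the $\nu^2$ positions of a $\nu\times\nu$ matrix. For any matrix $W$, let $W^\circ$ be its leading $N\times N$ block. Define a linear map $T$ on $\nu\times\nu$ matrices, and a $\nu\times\nu$ matrix $\hat b$, by

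$$T(W)_j=\langle F_j,W^\circ\rangle,\qquad \hat b_j=2b_j-\operatorname{tr}F_j\qquad(j\le m),$$

with zeros in the other positions. The map $T$ has at most $\nu^2$ nonzero coefficients. If $X$ solves (SDP), then $X_0=\operatorname{diag}(2X-I,0)$ satisfies

$$\|X_0\|\le1,\qquad T(X_0)=\hat b.\tag{2}$$

**Lemma 2 (Beneš [4], Waksman [21])** *Label $2^k$ positions by bit strings. Every permutation of the positions is a product of $2k-1$ permutations, each of which selects one bit and exchanges some of the pairs of positions that differ only in that bit. The factors can be found in $\mathcal O(k2^k)$ time.*

We label a matrix position by the bits of its row and its column. Flipping one bit is then a permutation $\sigma$ of the rows or of the columns. A *step* is a map

$$S(W)=H\circ W+H'\circ\sigma(W),\qquad |H|_\infty,|H'|_\infty\le1.$$

**Lemma 3** *We can write $T=S_h\cdots S_1$ with $h=\mathcal O(\log^2\nu)$ steps, such that every product of consecutive factors increases the Frobenius norm by a factor of at most $\nu^2$.*

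*Proof.* Call a map a *selection* if each output entry is zero or a copy of an input entry. We first factor any selection into $\mathcal O(\log^2\nu)$ steps that are themselves selections.

Suppose input entry $j$ is needed $c_j$ times, so that $\sum_jc_j\le\nu^2$. After round $i$ we keep $\min(2^i,c_j)$ copies of it, and regard all other positions as free. In each round there are at least as many free positions as copies to be duplicated. By Lemma 2, we can move each of these copies to a position whose neighbor across the first bit is free. One more step duplicates them all. After $2\log_2\nu$ rounds, we permute the copies into place and set the other entries to zero.

Now assign a distinct position to each nonzero coefficient of $T$. Then $T=T_2^TS\,T_1$, where the selection $T_1$ brings to each position the input entry that its coefficient multiplies. The step $S$ multiplies by the coefficients. The transposed selection $T_2^T$ adds each product to its output entry.

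The transpose of a step is a step. The factors of $ST_1$ are contractions in the entrywise $\ell_\infty$ norm, and those of $T_2^T$ are contractions in the entrywise $\ell_1$ norm. A contraction of either kind on $\mathbb R^{\nu^2}$ has Euclidean norm at most $\nu$, which gives the bound. By adding identity steps, we make $h$ depend only on $\nu$. □

A *matrix system* is a set of equations $\sum_lA_lX_{v(l)}B_l=C$ in unknown matrices $X_v$. Each product $A_lX_{v(l)}B_l$ is a *term*. An assignment has *error* $\eta$ if every equation holds up to $\eta$ in each entry. Written directly, an entrywise product $H\circ X$ takes $\operatorname{rank}H$ terms. The next lemma uses far fewer.

**Lemma 4** *Let $H$ be a $\nu\times\nu$ matrix with $|H|_\infty\le1$. There is a matrix system in $\nu\times\nu$ unknowns $X,X'$ and auxiliary unknowns, with $2^{\mathcal O(\sqrt{\log\nu})}$ terms and coefficients of norm $\mathrm{poly}(\nu)$. All its matrices have at most $r=\nu\,2^{\mathcal O(\sqrt{\log\nu})}$ rows and columns, and:*

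*(i) Every pair with $X'=H\circ X$ extends to a solution whose entries are at most $2\nu|X|_\infty$ in absolute value.*

*(ii) Every assignment with error $\eta$ has $|X'-H\circ X|_\infty\le\mathrm{poly}(\nu)\eta$.*

*Proof.* Put $t=\lceil\sqrt{\log_2\nu}\,\rceil$ and $q=\lceil\nu^{1/t}\rceil$. Let $\Omega=\{0,\dots,3q-1\}^t$, so that $r=|\Omega|\le6^t\nu$. Index the rows and columns of $X,X',H$ by a set $\Omega_0\subseteq\{q,\dots,2q-1\}^t$ of $\nu$ points. If $j,k\in\Omega_0$, then $2j-k\in\Omega$.

Let $\Phi_{ik}=\|i-k\|^2$, with the index sets understood from the context. Write $\Phi-\rho$ for the matrix with entries $\Phi_{ik}-\rho$. Since

$$\Phi_{ik}-\rho=(\|i\|^2-\rho)+\|k\|^2-2\sum_{u=1}^ti_uk_u,$$

an entrywise product with $\Phi-\rho$ is a sum of $t+2$ terms with diagonal coefficients.

For $\rho=0,\dots,tq^2$, define $\Omega\times\Omega_0$ matrices $G_\rho$ and $H_\rho$ as follows. If $\|i-j\|^2=\rho$ and $2j-i\in\Omega_0$, set $(G_\rho)_{ij}=1$ and $(H_\rho)_{ij}=H_{j,2j-i}$. All other entries are zero. The auxiliary unknowns are $X_\rho,X'_\rho$, indexed by $\Omega_0\times\Omega_0$, and $Y_\rho$, indexed by $\Omega\times\Omega_0$. The system is

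$$X=\sum_\rho X_\rho,\qquad X'=\sum_\rho X'_\rho,\tag{3}$$

$$(\Phi-\rho)\circ X_\rho=0,\qquad(\Phi-\rho)\circ X'_\rho=0,\tag{4}$$

$$H_\rho X_\rho-G_\rho X'_\rho=(\Phi-4\rho)\circ Y_\rho.\tag{5}$$

It has $\mathcal O(t^2q^2)$ terms.

Suppose $W$ is supported where $\Phi=\rho$, and let $\|i-k\|^2=4\rho$. A nonzero summand of $(G_\rho W)_{ik}$ or $(H_\rho W)_{ik}$ needs an index $j$ with $\|i-j\|=\|j-k\|=\frac12\|i-k\|$. Only the midpoint $j=(i+k)/2$ has this property. Hence

$$(G_\rho W)_{ik}=W_{jk},\qquad(H_\rho W)_{ik}=H_{jk}W_{jk}\tag{6}$$

if the midpoint lies in $\Omega_0$, and both entries vanish otherwise.

For (i), let $X_\rho$ and $X'_\rho$ be the parts of $X$ and $X'$ where $\Phi=\rho$. By (6), the left side of (5) vanishes where $\Phi=4\rho$, and we set $Y_\rho=0$ there. Elsewhere we obtain $Y_\rho$ by dividing by a nonzero integer.

For (ii), equation (4) shows that $X_\rho$ and $X'_\rho$ are at most $\eta$ in absolute value where $\Phi\ne\rho$. Fix $j,k\in\Omega_0$ and let $\rho=\Phi_{jk}$. By (3), the $(j,k)$ entries of $X-X_\rho$ and $X'-X'_\rho$ are at most $(tq^2+1)\eta$ in absolute value. The right side of (5) vanishes at position $(2j-k,k)$. There (6) gives

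$$|H_{jk}(X_\rho)_{jk}-(X'_\rho)_{jk}|\le(2\nu+1)\eta,$$

and (ii) follows. □

**Lemma 5** *There are matrices $\Lambda,\Pi,A,B,C$ of order $p=\sqrt s\,2^{\mathcal O(\sqrt{\log s})}$ and norm $\mathrm{poly}(s)$ for which the equations*

$$\Lambda W=W\Lambda,\qquad\Pi W=W\Pi,\qquad AWB=C\tag{7}$$

*have the following properties.*

*(i) If (SDP) is feasible, then (7) has a solution with $\|W\|\le1$.*

*(ii) If (7) holds up to $\eta$ in norm, then $|\langle F_j,W^\circ\rangle-\hat b_j|\le\mathrm{poly}(s)\eta$ for all $j\le m$.*

*Proof.* Consider the equations $X_i=S_i(X_{i-1})$ for $1\le i\le h$, together with $X_h=\hat b$. Introduce unknowns for $\sigma(X_{i-1})$ and for the two entrywise products in each step, and express those products by Lemma 4. The result is a matrix system with $g=2^{\mathcal O(\sqrt{\log s})}$ terms.

By Lemmas 3 and 4(i), every $X_0$ satisfying (2) extends to a solution of norm $\mathrm{poly}(s)$. We rescale the unknowns other than $X_0$ by a power of two, so that all unknowns of this solution have norm at most 1.

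Conversely, take an assignment with error $\eta$. By Lemma 4(ii), $X_i=S_i(X_{i-1})+e_i$ in the original scale, with $|e_i|_\infty\le\mathrm{poly}(s)\eta$. Thus $X_h=T(X_0)+\sum_iS_h\cdots S_{i+1}(e_i)$, and Lemma 3 gives

$$|T(X_0)-\hat b|_\infty\le\mathrm{poly}(s)\eta.\tag{8}$$

Pad all matrices to order $r$, using zeros in the coefficients. Number the terms so that term $l$ is $A_lX_{v(l)}B_l$ and occurs in equation $e(l)$, with $v(1)=0$. Let $C_e$ be the right side of equation $e$. Put $p=gr$ and define $g\times g$ block matrices as follows.

- $\Lambda=\operatorname{diag}(I,2I,\dots,gI)$.
- $\Pi$ has block $(\pi(l),l)$ equal to $I$. Here $\pi$ is a permutation whose cycles are the sets of terms that share an unknown.
- $A$ has block $(e(l),l)$ equal to $A_l$, and $B$ has block $(l,e(l))$ equal to $B_l$.
- $C$ has block $(e,e)$ equal to $C_e$.

All other blocks are zero. For $W=\operatorname{diag}(X_{v(1)},\dots,X_{v(g)})$, the first two equations of (7) hold. The matrix $AWB-C$ is block diagonal, and its blocks are the residuals of the matrix system. This proves (i).

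For (ii), block $(l,l')$ of $\Lambda W-W\Lambda$ is $(l-l')W_{ll'}$. Block $(\pi(l),l)$ of $\Pi W-W\Pi$ is $W_{ll}-W_{\pi(l)\pi(l)}$. So $W$ is within $\mathrm{poly}(s)\eta$ of a matrix $\operatorname{diag}(X_{v(l)})$ with $X_0=W_{11}$. This assignment has error $\mathrm{poly}(s)\eta$, and (8) applies. □

From now on $\eta\le\min(1/s,1/8)$ is a power of two. The next lemma removes the equations. It uses two oppositely graded weightings of the entries, whose sum is small only on the diagonal blocks.

**Lemma 6** *There are a number $\Gamma=\mathrm{poly}(1/\eta)$ and matrices $L,R,M,D_1,D_2$ of order $27p$ with the following properties. The $D_i\succeq I$ are diagonal, $\|L\|,\|R\|\le\Gamma$, and $L^{-1},R^{-1},M,D_1,D_2$ have norm $\mathrm{poly}(1/\eta)$. Put*

$$f(Y)=\|D_1^{-1}YD_2\|_F^2+\|D_1YD_2^{-1}\|_F^2 .$$

*(i) If (SDP) is feasible, some $Y$ has $f(Y)\le2\Gamma^2$ and $\|LYR^T-M\|\le1+\eta$.*

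*(ii) If $f(Y)\le16\Gamma^2$ and $\|LYR^T-M\|\le1+2\eta$, then a fixed $p\times p$ block $W$ of $Y$ has $\|W\|\le1+3\eta$ and satisfies (7) up to $\mathrm{poly}(s)\eta$.*

*Proof.* For $p\times p$ matrices $Y_1,\dots,Y_{22}$, form the $5\times5$ block matrix

$$\Psi=\begin{bmatrix}I\\ I/\eta\\ \Lambda/\eta\\ \Pi/\eta\\ A/\eta\end{bmatrix}Y_1\begin{bmatrix}I&I&I&I&B\end{bmatrix}-\begin{bmatrix}0\\ I/\eta\\ I/\eta\\ I/\eta\\ 0\end{bmatrix}Y_2\begin{bmatrix}0&I&\Lambda&\Pi&0\end{bmatrix}+O-M_0 .$$

Here $O$ has zero diagonal blocks and holds $Y_3,\dots,Y_{22}$ in its twenty other blocks, and $M_0=\operatorname{diag}(0,0,0,0,C/\eta)$. The diagonal blocks of $\Psi$ are

$$Y_1,\quad\frac{Y_1-Y_2}{\eta},\quad\frac{\Lambda Y_1-Y_2\Lambda}{\eta},\quad\frac{\Pi Y_1-Y_2\Pi}{\eta},\quad\frac{AY_1B-C}{\eta}.\tag{9}$$

Each $Y_a$ occurs in a single term. Therefore $\Psi=L_0\bar YR_0^T-M_0$, where $\bar Y=\operatorname{diag}(Y_1,\dots,Y_{22})$ and $L_0,R_0$ have size $5p\times22p$.

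If (SDP) is feasible, let $Y_1=Y_2$ be the solution from Lemma 5(i), and choose $O$ to cancel the off-diagonal blocks. Then $\|\Psi\|\le1$. Let $\Gamma=\mathrm{poly}(1/\eta)$ bound $1+\|L_0\|$, $1+\|R_0\|$, and $\|\bar Y\|_F$ for this choice. Put $\kappa=\eta/(2\Gamma^2)$, $K=4\Gamma^3/\eta$, and

$$L=\begin{bmatrix}I&L_0\\0&\kappa I\end{bmatrix},\qquad R=\begin{bmatrix}I&R_0\\0&\kappa I\end{bmatrix},\qquad M=\begin{bmatrix}M_0&0\\0&0\end{bmatrix}.$$

The inverse of $L$ is $\left[\begin{smallmatrix}I&-L_0/\kappa\\0&I/\kappa\end{smallmatrix}\right]$, and similarly for $R$.

Give the first $5p$ rows *level* 0 and the first $5p$ columns level 23. Give the following groups of $p$ rows, and of $p$ columns, levels $1,\dots,22$. Write $a(i)$ for the level of row $i$ and $b(j)$ for that of column $j$. With $D_1=\operatorname{diag}(K^{a(i)})$ and $D_2=\operatorname{diag}(K^{b(j)})$, we get

$$f(Y)=\sum_{i,j}\left(K^{2(b(j)-a(i))}+K^{2(a(i)-b(j))}\right)Y_{ij}^2 .\tag{10}$$

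The weight is 2 where the levels agree, and exceeds $K^2$ elsewhere. The entries where the levels agree form exactly the pattern of $\operatorname{diag}(0,\bar Y)$. For $Y$ with this pattern,

$$LYR^T-M=\begin{bmatrix}\Psi&\kappa L_0\bar Y\\ \kappa\bar YR_0^T&\kappa^2\bar Y\end{bmatrix}.\tag{11}$$

In the feasible case, this matrix has norm at most $1+2\kappa\Gamma^2=1+\eta$, and $f(Y)\le2\Gamma^2$. This proves (i).

For (ii), write $Y=\operatorname{diag}(0,\bar Y)+Y'$, where $Y'$ is supported on the entries whose levels differ. By (10), $\|Y'\|_F\le4\Gamma/K$, so $\|LY'R^T\|\le\eta$. By (11), $\|\Psi\|\le1+3\eta\le2$. The same bound holds for each block in (9), which gives the claim for $W=Y_1$. □

We now realize this problem with three matrix inequalities. Two of them produce the two summands of $f$, and the third produces the norm ball. Put $d=54p$, $\theta=\eta/(8\Gamma^4)$ and $G=\operatorname{diag}(D_1L^{-1},D_2R^{-1})$, and define

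$$P_1=\frac1\theta\begin{bmatrix}D_1^4&0\\0&0\end{bmatrix},\quad P_2=\frac1\theta\begin{bmatrix}0&0\\0&D_2^4\end{bmatrix},\quad P_3=G\begin{bmatrix}(1+\eta)I&-M\\-M^T&(1+\eta)I\end{bmatrix}G^T .$$

Call a symmetric matrix $\Delta=\left[\begin{smallmatrix}\Delta_1&Z\\Z^T&\Delta_2\end{smallmatrix}\right]$ *admissible* if $\Delta+P_i\succeq0$ for $i=1,2,3$.

**Lemma 7** *(i) If (SDP) is feasible, there is an admissible $\Delta$ with $\operatorname{tr}\Delta\le2\theta\Gamma^2$ and $\|\Delta\|_F\le\mathrm{poly}(1/\eta)$.*

*(ii) If $\Delta$ is admissible and $\operatorname{tr}\Delta\le8\theta\Gamma^2$, then $Y=D_1^{-1}ZD_2^{-1}$ satisfies the hypotheses of Lemma 6(ii).*

*Proof.* For $Z=D_1YD_2$ we have

$$f(Y)=\|D_1^{-2}Z\|_F^2+\|ZD_2^{-2}\|_F^2\tag{12}$$

and

$$G^{-1}(\Delta+P_3)G^{-T}=\begin{bmatrix}(1+\eta)I+\hat\Delta_1&LYR^T-M\\(LYR^T-M)^T&(1+\eta)I+\hat\Delta_2\end{bmatrix},\tag{13}$$

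where $\hat\Delta_1=LD_1^{-1}\Delta_1D_1^{-1}L^T$ and $\hat\Delta_2=RD_2^{-1}\Delta_2D_2^{-1}R^T$.

For (i), take $Y$ from Lemma 6(i) and set

$$\Delta_1=\theta ZD_2^{-4}Z^T,\qquad\Delta_2=\theta Z^TD_1^{-4}Z .$$

Both blocks are positive semidefinite. Schur complements show that $\Delta+P_1\succeq0$ and $\Delta+P_2\succeq0$, and (13) shows that $\Delta+P_3\succeq0$. By (12), $\operatorname{tr}\Delta=\theta f(Y)\le2\theta\Gamma^2$. The norm bound follows from $2\|Y\|_F^2\le f(Y)$.

For (ii), the first two constraints give $\Delta_2\succeq0$ and $\Delta_1\succeq0$. Hence

$$\|\Delta_i\|\le\operatorname{tr}\Delta\le\eta/\Gamma^2,$$

and so $\|\hat\Delta_i\|\le\eta$. The diagonal blocks of the positive semidefinite matrix (13) have norm at most $1+2\eta$. Its off-diagonal block obeys the same bound.

Next, $\Delta_1\preceq I\preceq D_1^4/\theta$, so the first constraint implies

$$\begin{bmatrix}2D_1^4/\theta&Z\\Z^T&\Delta_2\end{bmatrix}\succeq0 .$$

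Thus $\Delta_2\succeq\frac\theta2Z^TD_1^{-4}Z$. In the same way, $\Delta_1\succeq\frac\theta2ZD_2^{-4}Z^T$. Taking traces and using (12), we get $f(Y)\le\frac2\theta\operatorname{tr}\Delta\le16\Gamma^2$. □

Near the unit ball, the logarithm of the volume agrees with a trace to first order. This gives the main result.

**Theorem 1** *Let (SDP) have size $s$ and let $0<\epsilon\le1/2$. In $d^{\omega+o(1)}+\mathcal O(\log\frac1\epsilon)$ operations, we can construct numbers $\mu>0$ and $(\epsilon/s)^{\mathcal O(1)}\le\delta\le1/4$, and symmetric matrices $Q_1,Q_2,Q_3$ of order*

$$d=\sqrt s\;2^{\mathcal O(\sqrt{\log s})}$$

*with $\|Q_i-I\|\le\epsilon$, such that $\mathcal S=\{E_{Q_1},E_{Q_2},E_{Q_3}\}$ has the following properties.*

*(a) If (SDP) is feasible, then $\operatorname{vol}\mathrm{MVEE}(\mathcal S)\le(1+2\delta)v_d$.*

*(b) If $E_{Q,c}$ contains $\mathcal S$ and has volume at most $(1+4\delta)v_d$, then $X=\frac12I-\mu(\tilde Q+\tilde Q^T)$ is an $\epsilon$-solution. Here $\tilde Q$ is an $N\times N$ submatrix of $Q$ in a known position.*

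*The matrices $Q_1,Q_2$ are diagonal and depend only on $s$ and $\epsilon$. If the data of (SDP) are multiples of $2^{-\ell}$, the entries of the $Q_i$ have $\mathcal O(\ell+\log(s/\epsilon))$ bits. Algorithm 1 solves (SDP) to accuracy $\epsilon$.*

*Proof.* Let $\eta$ be the largest power of two below $(\epsilon/s)^{c_0}$, for a sufficiently large absolute constant $c_0$. Let $\Theta\ge1$ be a $\mathrm{poly}(1/\eta)$ bound on the $\|P_i\|$ and on $\|\Delta\|_F$ in Lemma 7(i). Put

$$\gamma=\theta/\Theta^2,\qquad Q_i=I+\gamma P_i,\qquad\delta=\gamma\theta\Gamma^2 .$$

Then $\|Q_i-I\|\le\theta\le\epsilon$, and $\delta$ lies in the stated range. A matrix $Q=I-\gamma\Delta$ satisfies $Q\preceq Q_i$ for all $i$ exactly when $\Delta$ is admissible.

For (a), take $\Delta$ from Lemma 7(i). Since $\|\gamma\Delta\|\le1/2$, we have $Q\succ0$, and $E_Q$ contains $\mathcal S$ by Lemma 1. The inequality $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ gives

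$$-\log\det Q\le\gamma\operatorname{tr}\Delta+\gamma^2\|\Delta\|_F^2\le2\delta+\gamma\theta\le3\delta .$$

So $\operatorname{vol}E_Q\le e^{3\delta/2}v_d\le(1+2\delta)v_d$.

For (b), the matrix $\Delta=(I-Q)/\gamma$ is admissible by Lemma 1. Since $1-x\le-\log x$,

$$\gamma\operatorname{tr}\Delta=\operatorname{tr}(I-Q)\le-\log\det Q\le8\delta.\tag{14}$$

Lemmas 7(ii), 6(ii) and 5(ii) now give a matrix $W$ with $\|W\|\le1+3\eta$ and $|\langle F_j,W^\circ\rangle-\hat b_j|\le\mathrm{poly}(s)\eta$. The block $W$ has row and column level 1. Hence $W^\circ=-\tilde Q/(\gamma K^2)$, where $\tilde Q$ is the corresponding submatrix of the upper right block of $Q$. Set

$$X=\frac12I+\frac{W^\circ+(W^\circ)^T}{4(1+3\eta)} .$$

This matrix has the stated form, and $0\preceq X\preceq I$. Moreover,

$$|\langle F_j,X\rangle-b_j|=\frac12\left|\frac{\langle F_j,W^\circ\rangle}{1+3\eta}-\hat b_j\right|\le\mathrm{poly}(s)\eta\le\epsilon .$$

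The argument for (b) used the volume only to obtain $\operatorname{tr}(I-Q)\le8\delta$. So any $X$ returned by Algorithm 1 is an $\epsilon$-solution. If (SDP) is feasible, the ellipsoid of line 6 has volume at most $(1+\delta)(1+2\delta)v_d\le(1+4\delta)v_d$, and it passes the test by (14).

Apart from computing $\eta$, the construction takes $d^{2+o(1)}$ operations and a constant number of matrix products, which form $P_3$. Every division is by a power of two, except in the output scalar $\mu$. This gives the bit bound. Finally, $P_1$, $P_2$ and $\gamma$ involve only $p$, $\eta$ and the bounds fixed in advance. □

**Remark:** The exponent hidden in $(\epsilon/s)^{\mathcal O(1)}$ is large, and we have not tried to reduce it. For algorithms that depend polylogarithmically on $1/\delta$, it costs only a constant factor.

## 4 A Converse

**Theorem 2** *For every $\alpha\ge\omega$, the following are equivalent in the real number model.*

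*(i) A $(1+\delta)$-approximate MVEE of any three ellipsoids $E_{Q_i}\subseteq\mathbb R^d$, given with a bound $\lambda I\preceq Q_i\preceq I$, can be computed in $d^{\alpha+o(1)}\,\mathrm{polylog}(\frac1{\lambda\delta})$ operations.*

*(ii) Any instance of (SDP) of size $s$ can be solved to accuracy $\epsilon$ in $s^{\alpha/2+o(1)}\,\mathrm{polylog}(\frac1\epsilon)$ operations.*

*Proof.* Theorem 1 shows that (i) implies (ii), after scaling the $Q_i$ by $1/2$.

For the other direction, we use the standard representation of the determinant [3]. Let $2^k$ be the least power of two that is at least $\max(d,2)$. The variables are a symmetric matrix $Q$, a lower triangular matrix $U$, and a number $y_v$ for each internal node $v$ of a complete binary tree with $2^k$ leaves. The leaves carry $U_{11},\dots,U_{dd}$, followed by ones. Let $\mathcal M$ be the block diagonal matrix with blocks

$$Q_i-Q\ \ (i=1,2,3),\qquad\begin{bmatrix}Q&U\\U^T&\operatorname{Diag}U\end{bmatrix},\qquad\begin{bmatrix}y_{v'}&y_v\\y_v&y_{v''}\end{bmatrix},$$

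where $v'$ and $v''$ are the children of $v$.

Given $Q$ and $\tau\ge0$, we can have $\mathcal M\succeq0$ with $y_{\rm root}=\tau$ exactly when $0\preceq Q\preceq Q_i$ for all $i$ and $\det Q\ge\tau^{2^k}$ [3]. The largest feasible value $\tau^*$ lies in $[\lambda,1]$. If $\mathcal M\succeq0$, then $Q\preceq I$, and $U_{jj}\le Q_{jj}\le1$, so $\mathcal M\preceq2I$.

The matrix $\mathcal M$ has order $\mathcal O(d)$, and each entry involves at most one variable. So the condition that $2X$ has this form, with $y_{\rm root}=\tau$, consists of $\mathcal O(d^2)$ equations with $\mathcal O(1)$ nonzero coefficients each. This is an instance of (SDP) of size $\mathcal O(d^2)$.

Bisection with $\mathcal O(\log\frac1\epsilon)$ calls finds an $\epsilon$-solution for some $\tau\ge\tau^*-\epsilon$. Reading off the variables gives $\mathcal M\succeq-\mathcal O(d\epsilon)I$ and $y_{\rm root}\ge\tau^*-\mathcal O(\epsilon)$.

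To restore exact feasibility, consider the point with $Q=\frac\lambda2I$, $U=\frac\lambda4I$, and $y_v=\lambda/2^{j+2}$ for nodes at height $j$. It satisfies $\mathcal M\succeq\frac{\lambda}{12d}I$. Mixing in this point with weight $\mathcal O(d^2\epsilon/\lambda)$ gives $\mathcal M\succeq0$ and

$$y_{\rm root}\ge\tau^*\left(1-\mathcal O(d^2\epsilon/\lambda^2)\right).$$

The resulting $Q$ is feasible for $(\mathbf P)$, and its determinant is at least $1-\mathcal O(d^3\epsilon/\lambda^2)$ times the optimum. It suffices to take for $\epsilon$ a small constant times $\delta\lambda^2/d^3$. □

## 5 Consequences

The program in Section 4 is bounded and strictly feasible. Hence the randomized solver of Song and Zhang [19, Theorem 1.3] encloses three concentric ellipsoids in $d^{4.5+\zeta}\,\mathrm{polylog}(\frac1{\lambda\delta})$ operations, for any fixed $\zeta>0$.

By Theorem 1, an exponent $\alpha<2\omega$ would solve (SDP) faster than $s^\omega$. That is the best bound we know for programs with $\Theta(N^2)$ sparse constraints [10, 19]. For example, take the term $nd^{2+\omega}/\delta$ in the running time of [12]. A total running time of $nd^{2+\omega}\,\mathrm{polylog}(1/\delta)$, valid for all $n$, would solve (SDP) in about $s^{1+\omega/2}$ operations. With the current bound on $\omega$, this is $s^{2.125}$ in place of $s^{2.25}$.

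An exponent below 4 meets an older barrier.

**Corollary 1** *Suppose Theorem 2(i) holds for some $\omega\le\alpha<4$. Let $Ax=b$ be a linear system with no zero rows or columns and with $z$ nonzero coefficients, all in $[-1,1]$. Suppose it has a solution of norm at most $1/2$. Then a vector $x$ with $|Ax-b|_\infty\le\epsilon$ can be found in $z^{\alpha/2+o(1)}\,\mathrm{polylog}(1/\epsilon)$ operations.*

*Proof.* Store $x$ in the entries of a square matrix $V$ of order $\lceil\sqrt z\,\rceil$, and take $V$ to be the upper right block of $X$. The equations form an instance of (SDP) of size $\mathcal O(z)$. Since $\|V\|\le\|x\|\le1/2$, the matrix $X=\left[\begin{smallmatrix}I/2&V\\V^T&I/2\end{smallmatrix}\right]$ shows that it is feasible. Now apply Theorem 2. □

After scaling, this covers all sparse systems with polynomial condition number. When there are $\Theta(z)$ unknowns, the best bounds we know are quadratic in $z$. They are given by conjugate gradients in exact arithmetic, and by Kelner [13] in bit complexity.

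The same threshold between two and three appears in quantum information. Given states $\rho_i$ with prior probabilities $\pi_i$, the optimal probability of identifying the state is $\min\{\operatorname{tr}Y:Y\succeq\pi_i\rho_i\text{ for all }i\}$ [22]. For two states, Helstrom's formula [9] evaluates it with one eigendecomposition. Liu and Wilde [17] reduce semidefinite programs to optimizing a measurement subject to arbitrary linear side constraints. With three states, no side constraints are needed.

**Corollary 2** *Given (SDP) and $\epsilon$, let $d$ and $\delta$ be as in Theorem 1. In the same time, we can construct three real $d$-dimensional states and their priors with the following property. Their optimal identification probability, known to within $\delta/(3d)$, distinguishes a feasible instance from one that has no $\epsilon$-solution.*

*Proof.* Put $\pi_i\rho_i=(2I-Q_i)/\xi$, where $\xi=\sum_i\operatorname{tr}(2I-Q_i)\le6d$. We may take $Y$ real and write $Y=(I+\gamma\Delta)/\xi$. The constraints on $Y$ then say that $\Delta$ is admissible. If (SDP) is feasible, the minimum is at most $(d+2\delta)/\xi$ by Lemma 7(i). If there is no $\epsilon$-solution, it exceeds $(d+8\delta)/\xi$ by the proof of Theorem 1(b). The gap is at least $\delta/d$. □

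## 6 Future Work

The main open problem is the true exponent for three concentric ellipsoids. It is at most $4.5$, and it is at least $4$ unless sparse linear systems can be solved in subquadratic time. By Theorem 2, work on this one geometric problem loses no generality for bounded semidefinite programming.

It would also be interesting to replace the factor $2^{\mathcal O(\sqrt{\log s})}$ by a polylogarithmic one. Finally, our reduction is approximate. We do not know whether exact semidefinite feasibility reduces, in polynomial time on a Turing machine, to comparing the volume of the MVEE of three ellipsoids with a given number.
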